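\documentclass[pra,aps,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\tr{\operatorname{tr}}
\def\idty{\mathbf{1}}
\def\U{\mathcal{U}}
\def\V{\mathcal{V}}
\def\W{\mathcal{W}}
\def\eps{\varepsilon}

\begin{document}

\title{Estimating the entropy of interacting quantum systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given one copy of a block of $N$ sites of a quantum spin lattice, we construct a measurement which estimates the entropy per site and does not depend on the state. It is made in a fixed ordered basis, and the $n^{\rm th}$ basis vector gives the estimate $(\ln n)/N$. The estimate converges for every ergodic state. We compute its large deviation rate for finite volume Gibbs states, in any dimension and at any temperature, for all translation invariant interactions with summable pair terms and superexponentially decaying many-body terms. No estimator that converges on all ergodic states has a better rate for any of these interactions. The same basis compresses these states, and all finitely correlated states, as well as a code adapted to the state does, to exponential order. We also prove two limitations. Exponential decay of the many-body terms is not enough. Moreover, for weak nearest neighbour interactions, the only Lipschitz functions of the interaction that can be estimated at the relative entropy rate are the functions of the entropy.
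\end{abstract}

\maketitle

\section{Introduction}

The entropy of a quantum state is not the expectation of an observable, and the basis in which it could be read off is unknown if the state is. For $N$ independent copies of a density operator this turns out to cost nothing. Keyl and Werner \cite{KW} (see also \cite{ARS}) showed that a measurement of the Young frame estimates the spectrum, and hence the entropy, with error probabilities whose exponential rate is a relative entropy. No consistent estimator has a better rate \cite{Keyl}, so a single measurement is optimal for all states at once. This is exceptional in quantum statistics, and it fails for the estimation of the full density operator \cite{Keyl,GMPW}. It is also the reason why independent quantum sources can be compressed universally with the optimal error exponent \cite{Hay1,HM}. (The dependence on a growing one-site dimension is a separate question \cite{PSTW,BST}.)

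All of this uses the permutation symmetry of the input, which is lost as soon as neighbouring systems interact. Classically one can replace frequencies of letters by frequencies of words, and optimal universal exponents are known for sources with memory \cite{DLS,Merhav}. For correlated quantum sources there is a Shannon--McMillan theorem \cite{BKSS}, and there are universal typical subspaces for ergodic sources \cite{KY,Sanov} and for almost independent ones \cite{Datta}. Macroscopic observables can be approximated by commuting ones \cite{Ogata1}. These results give convergence, but not the optimal rate for an unknown source. Error exponents have been studied when the states are known \cite{HMO}. To our knowledge it has been open whether any one measurement attains the optimal rate for all Gibbs states, even on a chain with nearest neighbour interactions.

We show that for the entropy such a measurement exists. It works in every lattice dimension and at every temperature, for the finite volume Gibbs states of a class of translation invariant interactions which contains all finite range and all summable pair interactions. We also show that the rest of the spectrum behaves differently. For weak nearest neighbour interactions, a Lipschitz function of the interaction can be estimated at the relative entropy rate only if it is a function of the entropy. In this setting the entropy is therefore exactly the part of the theorem of \cite{KW} which survives.

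The basic idea is to replace symmetry by a dimension count. The states in question lie extremely close to linear spaces of operators of subexponential dimension. We show that for any such space there is one ordered basis which serves, up to subexponential factors, as an ordered eigenbasis for all its elements. The proof uses the maximal volume argument familiar from Auerbach bases and barycentric spanners \cite{AK}. That uniform matrix product states have a small linear span was exploited for another purpose in \cite{NV}. For the converse we use the gap between two quantum Fisher informations, whose role in large deviations was found by Hayashi for independent copies \cite{Hay2}. We show that this gap is extensive unless a certain observable is conserved.

\section{Statement of the Results}

We begin with the statement that takes the place of the decomposition by Young frames. For an operator $A$ on a finite dimensional Hilbert space, let $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ be its singular values, continued by zeros. For an orthonormal basis $e_1,e_2,\ldots$, let $Q_n$ be the projection onto the first $n$ vectors. We put $Q_0=0$, and $Q_n=\idty$ when $n$ exceeds the dimension.

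\begin{theorem}\label{th:basis}
Let $V_1,V_2,\ldots$ be linear spaces of operators on one finite dimensional Hilbert space, of dimensions $D_m\ge1$, and put $c_m=2^{m+2}D_m$. There is an orthonormal basis such that
\begin{equation}\label{flag}
 \|(\idty-Q_{n-1})A\|\le D_m\,\lambda_{\lceil n/c_m\rceil}(A)
\end{equation}
for all $m,n\ge1$ and all $A\in V_m$.
\end{theorem}

For a density operator, the left side bounds the probability of the outcome $e_n$. In its own ordered eigenbasis this probability would be $\lambda_n$.

Consider now the lattice $\mathbb Z^\nu$ with a $d$-level system at each site, $2\le d<\infty$. We measure on a cube $\Lambda$ of $N=L^\nu$ sites, and limits are taken as $L\to\infty$. A translation invariant state $\sigma$ has local density operators $\sigma_\Lambda$ and entropy density $s(\sigma)=\lim S(\sigma_\Lambda)/N$. An \emph{estimator} is a sequence of positive operator valued measures $E_N$ on $\mathbb R$, acting on the sites in $\Lambda$. We call it \emph{consistent} if, for every ergodic $\sigma$, the measures $\tr(\sigma_\Lambda E_N(\cdot))$ converge weakly to the point measure at $s(\sigma)$. Our estimator has the form
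\begin{equation}\label{est}
 E_N(\Delta)=\sum_{n:\ (\ln n)/N\in\Delta}|e_n\rangle\langle e_n| .
\end{equation}

An \emph{interaction} $\Phi$ assigns a hermitian operator $\Phi(X)$ on the sites in $X$ to each finite set $X$, covariantly under translations. The temperature is absorbed into $\Phi$. Put $\ell(X)=2$ if $X$ is a pair of sites. Otherwise let $\ell(X)$ be the size of the smallest connected set containing $X$. We define
\begin{equation}
 \|\Phi\|_\kappa=\sum_{X\ni0}e^{\kappa\ell(X)}\|\Phi(X)\| ,
\end{equation}
and call $\Phi$ \emph{admissible} if $\|\Phi\|_\kappa<\infty$ for every $\kappa\ge0$. This includes every finite range interaction and every absolutely summable pair interaction. The Gibbs state is
\begin{equation}
 \rho_N=\frac{e^{-H_\Phi}}{Z_N},\qquad H_\Phi=\sum_{X\subset\Lambda}\Phi(X),
\end{equation}
where $Z_N=\tr e^{-H_\Phi}$, and the distribution of the estimate is
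\begin{equation}
 K_N(\Delta)=\tr\bigl(\rho_NE_N(\Delta)\bigr).
\end{equation}

If $\|\Phi\|_0<\infty$, the pressure $p(\Phi)=\lim(\ln Z_N)/N$ and the energy density $e_\Phi(\sigma)=\lim\sigma(H_\Phi)/N$ exist. The relative entropy $S(\sigma_\Lambda\|\rho_N)/N$ then converges to $e_\Phi(\sigma)-s(\sigma)+p(\Phi)$. The rate function will be
\begin{equation}\label{rate}
 I_\Phi(x)=\inf_{\sigma:\ s(\sigma)=x}\bigl[e_\Phi(\sigma)-s(\sigma)+p(\Phi)\bigr],
\end{equation}
where $\sigma$ runs over translation invariant states. It is infinite outside $[0,\ln d]$.

We also consider \emph{tensor network sources}. Here the matrix elements of $\rho_N$ are obtained by placing the same tensor at each site, summing over the inner bonds, and contracting the open bonds with an arbitrary boundary tensor. The tensor has two physical indices and $2\nu$ bond indices, whose range $\chi$ does not depend on $N$. For $\nu=1$ this includes the restrictions of all finitely correlated states \cite{FNW}.

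\begin{theorem}\label{th:main}
There are bases, depending only on $d$, $\nu$ and $L$, with the following properties.

{\rm(a)} The estimator \eqref{est} is consistent.

{\rm(b)} For every admissible $\Phi$ it satisfies
\begin{align}
 \limsup\frac1N\ln K_N(\Delta)&\le-\inf_{\Delta}I_\Phi
   &&(\Delta\text{ closed}),\label{upper}\\
 \liminf\frac1N\ln K_N(\Delta)&\ge-\inf_{\Delta}I_\Phi
   &&(\Delta\text{ open}).\label{lower}
\end{align}
The rate is optimal: \eqref{lower} holds for every consistent estimator and every $\Phi$ with $\|\Phi\|_0<\infty$.

{\rm(c)} Let $\rho_N$ be the Gibbs states of an admissible interaction, or a tensor network source. For all $\eps,M>0$, all sufficiently large $N$ and all $n\ge1$,
\begin{equation}\label{key}
 \|(\idty-Q_{n-1})\rho_N\|
 \le e^{\eps N}\lambda_{\lceil ne^{-\eps N}\rceil}(\rho_N)+e^{-MN}.
\end{equation}
\end{theorem}

Phase transitions are not excluded. If phases of different entropy coexist, $I_\Phi$ vanishes on the interval between their entropies. In terms of the pressure,
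\begin{equation}\label{explicit}
 I_\Phi(x)=\sup_{\beta>0}\frac{x-p(\beta\Phi)}{\beta}-x+p(\Phi).
\end{equation}
For independent sites this is the rate function of \cite{KW}, minimized over the spectra of entropy $x$. For a finite range interaction on a chain, the restriction of the infinite volume Gibbs state lies between two constant multiples of $\rho_N$ \cite{HMO}, so (b) holds for that state too. The classical counterpart of the index $n$ is the number of guesses needed to find a random word \cite{Arikan,CD}.

Part (c) is a universal coding theorem. Put $T_N(y)=\sum_{j>y}\lambda_j(\rho_N)$. Then $T_N(n)$ is the least weight that a projection of rank $n$ can miss, even if it is chosen with knowledge of $\rho_N$. Summing \eqref{key} over the outcomes beyond $n$ and renaming $\eps$ and $M$, we get for large $N$
\begin{equation}
\begin{split}
 T_N(n)&\le\tr\rho_N(\idty-Q_n)\\
       &\le e^{\eps N}\,T_N(ne^{-\eps N})+e^{-MN}.
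\end{split}
\end{equation}

The condition ``for every $\kappa$'' cannot be replaced by any single $\kappa$.

\begin{theorem}\label{th:decay}
Let $E_N$ be any consistent estimator, let $\kappa,M>0$, and put $\Delta=[\frac12\ln d,\infty)$. There is an interaction with $\|\Phi\|_\kappa<\infty$ and $\inf_\Delta I_\Phi\ge M$ for which
$\liminf\frac1N\ln K_N(\Delta)\ge-2\kappa-2$.
\end{theorem}

This is a quantum effect. If all $\Phi(X)$ commute and $\|\Phi\|_0<\infty$, then for each $\eps$ a finite range truncation has a Gibbs state $\rho_N'$ with $\rho_N\le e^{\eps N}\rho_N'$, and a rate function within $\eps$ of $I_\Phi$. So \eqref{upper} holds for all such interactions.

Finally we ask what else can be estimated in this way. Let $\V$ be the finite dimensional real space of nearest neighbour interactions. An element consists of a traceless one-site term $a$ and of bond terms $b_1,\ldots,b_\nu$, one for each direction, whose partial traces vanish. Near $0\in\V$ the pressure is analytic. The entropy density of the Gibbs state of $\Theta$, and its relative entropy density with respect to that of $\Phi$, are then
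\begin{align}
 s(\Theta)&=p(\Theta)-\nabla p(\Theta)\cdot\Theta,\\
 D(\Theta|\Phi)&=p(\Phi)-p(\Theta)-\nabla p(\Theta)\cdot(\Phi-\Theta).\label{bregman}
\end{align}
Let $\U$ be a small neighbourhood of $0$, and let $f:\U\to\mathbb R$. We call an estimator \emph{efficient} for $f$ if
\begin{equation}\label{eff}
 \limsup\frac1N\ln K_N(\Delta)\le-\inf_{\Theta\in\U:\ f(\Theta)\in\Delta}D(\Theta|\Phi)
\end{equation}
for all $\Phi\in\U$ and all closed $\Delta$. This is the property that the Young frame estimator has for the spectrum of independent systems.

\begin{theorem}\label{th:only}
For each $d$ and $\nu$ there is a compact neighbourhood $\U$ of $0$ in $\V$ such that a Lipschitz function $f:\U\to\mathbb R$ has an efficient estimator if and only if $f$ is a function of the entropy density.
\end{theorem}

In particular, no R\'enyi entropy density of order $\alpha>0$, $\alpha\ne1$, has an efficient estimator when $\U$ is small, although it depends only on the spectra of the $\rho_N$.

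\section{Proofs}

\subsection{The basis}

\begin{lemma}\label{le:vol}
Let $V$ be a $D$-dimensional space of operators and let $k\ge1$. There is a projection $P$ of rank at most $Dk$ such that $\|(\idty-P)A\|\le D\lambda_{k+1}(A)$ for all $A\in V$.
\end{lemma}

\begin{proof}
For $t\ge1$ the set
\[
 S_t=\{A\in V:\ \lambda_{k+1}(A)\le1,\ \|A\|\le t\}
\]
is compact and spans $V$. Choose $A_1,\ldots,A_D\in S_t$ so as to maximize the modulus of their determinant with respect to a fixed basis of $V$. By Cramer's rule, every $A\in S_t$ is of the form $\sum_iz_iA_i$ with $|z_i|\le1$.

Let $P_t$ project onto the span of the $k$ leading left singular vectors of all the $A_i$. Then $\|(\idty-P_t)A_i\|\le1$, and so $\|(\idty-P_t)A\|\le D$ on $S_t$. Let $P$ be a limit point of $P_t$ as $t\to\infty$. It has rank at most $Dk$, and $\|(\idty-P)A\|\le D$ whenever $A\in V$ and $\lambda_{k+1}(A)\le1$. The claim follows by scaling $A$.
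\end{proof}

To prove Theorem~\ref{th:basis}, let $W_{m,j}$ be the range of this projection for $V_m$ and $k=2^j$, $j\ge0$. Let $F_n$ be the sum of those $W_{m,j}$ for which $2^{m+1+j}D_m\le n$. For fixed $m$ their dimensions add up to at most $2^{-m}n$, so $\dim F_n\le n$. Since the $F_n$ increase, there is an orthonormal basis such that $F_n$ lies in the range of $Q_n$ for all $n$.

If $n\le2^{m+1}D_m$, then $\lceil n/c_m\rceil=1$ and \eqref{flag} is trivial. Otherwise take the largest $j$ with $2^{m+1+j}D_m\le n-1$. Then $W_{m,j}\subset F_{n-1}$ and $\lceil n/c_m\rceil\le2^j$, so \eqref{flag} follows from the lemma. \qed

Singular values change by at most $\|\rho-A\|$ when $A$ is replaced by $\rho$. Hence for any operator $\rho$,
\begin{equation}\label{approx}
\begin{split}
 \|(\idty-Q_{n-1})\rho\|\le{}&D_m\lambda_{\lceil n/c_m\rceil}(\rho)\\
 &+(D_m+1)\operatorname{dist}(\rho,V_m).
\end{split}
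\end{equation}

\subsection{Counting dimensions}

We now choose the spaces $V_m$ and prove Theorem~\ref{th:main}(c).

The density operator of a tensor network source is a polynomial of degree $N$ in the $d^2\chi^{2\nu}$ entries of the tensor, and it is linear in the boundary tensor. Its coefficients span a space $V_\chi$ of dimension at most
\[
 (N+1)^{d^2\chi^{2\nu}}\chi^{2\nu L^{\nu-1}}=e^{o(N)} .
\]

For Gibbs states fix an integer $R\ge1$ and $0<\delta\le1$. Write $H_\Phi=H_0+\sum_{r\ge2}H_r$. Here $H_0$ collects the terms of diameter at most $R$, and $H_r$ collects the remaining terms with $\ell(X)=r$. As $\Phi$ varies, translation covariance confines these operators to fixed linear spaces. The dimension is at most some $m_R$ independent of $N$ for $H_0$, at most $BN$ for $H_2$, and at most $B^r$ for $H_r$ with $r\ge3$. The integer $B$ depends only on $d$ and $\nu$, because up to translation there are only exponentially many connected sets of $r$ sites.

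For $k=(k_0,k_2,k_3,\ldots)$ let $A_k$ be the part of the power series of $e^{-H_\Phi}$ which has degree $k_r$ in each $H_r$. Then
\begin{equation}\label{major}
 \|A_k\|\le\prod_r\frac{\|H_r\|^{k_r}}{k_r!} .
\end{equation}
We keep the terms with
\begin{equation}\label{keep}
 k_0\le N^2,\qquad\sum_{r\ge2}rk_r\le\delta N .
\end{equation}
Their sum is a polynomial in the coordinates of the $H_r$, with operator coefficients that do not depend on $\Phi$. Let $V_{R,\delta}$ be the span of these coefficients. Counting monomials gives
\begin{equation}\label{dim}
 \dim V_{R,\delta}\le(N^2+1)^{m_R}
 \Bigl(\frac{e(B+1)}{\delta}\Bigr)^{\delta N}(2B)^{\delta N}.
\end{equation}
The second factor bounds the number of monomials of degree at most $\delta N$ in $BN$ variables. For the third, there are at most $2^{\delta N}$ choices of $(k_r)_{r\ge3}$, and each contributes at most $\prod B^{rk_r}\le B^{\delta N}$ monomials.

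Let $\Phi$ be admissible. Given $\kappa$, choose $R$ so large that the sets of diameter greater than $R$ contribute at most $1$ to $\|\Phi\|_\kappa$. For every $k$ that violates \eqref{keep}, one of the numbers $e^{k_0-N^2}$ and $e^{\kappa(\sum rk_r-\delta N)}$ exceeds $1$. We multiply \eqref{major} by their sum and add over all $k$. The discarded terms then have total norm at most
\begin{equation}\label{rest}
 e^{-N^2+eN\|\Phi\|_0}+e^{N(\|\Phi\|_0+1-\kappa\delta)} .
\end{equation}
Moreover $Z_N\ge e^{-N\|\Phi\|_0}$.

We list the spaces $V_\chi$ and $V_{R,1/j}$, with $\chi,R,j\in\mathbb N$, in an order independent of $N$. Theorem~\ref{th:basis} applied to this list defines our basis. Given $\Phi$, $\eps$ and $M$, we first choose $\delta=1/j$ so that the exponential rate in \eqref{dim} is less than $\eps$. We then choose $\kappa$, and after it $R$, so that \eqref{rest} gives $\operatorname{dist}(\rho_N,V_{R,\delta})\le e^{-(M+2\eps)N}$ for large $N$. Now \eqref{key} follows from \eqref{approx}. For a tensor network source we use $V_\chi$, and the distance is zero. \qed

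\subsection{Convergence and the rate}

We use the following standard facts, valid for $\|\Phi\|_0<\infty$ \cite{BR,Israel}.
\begin{enumerate}
\item On the compact set of translation invariant states, $e_\Phi$ is affine and continuous, and $s$ is affine and upper semicontinuous. Also $s(\sigma)\le S(\sigma_\Lambda)/N$ for every cube.
\item $p(\Phi)=\sup_\sigma[s(\sigma)-e_\Phi(\sigma)]$.
\item Let $\omega$ be a density operator on $\Lambda$. Tile the lattice with independent copies of $\omega$ and average over translations. The resulting state $\bar\omega$ is ergodic, $s(\bar\omega)=S(\omega)/N$, and $e_\Phi(\bar\omega)=\tr(\omega H_\Phi)/N+o(1)$ uniformly in $\omega$.
\item In an ergodic state, the variance of $H_\Phi/N$ tends to zero.
\end{enumerate}

\emph{Proof of Theorem~\ref{th:main}(a).} We compare an ergodic state $\sigma$ with a Gibbs state; a related use of the variational principle is made in \cite{Ogata2}. Write $s=s(\sigma)$ and fix $\eps>0$. Choose a cube $\Lambda'$ of $N'$ sites and a nonsingular density operator $\omega$ on it with $-\tr\sigma_{\Lambda'}\ln\omega\le N'(s+\eps)$. Let $\Psi$ be the finite range interaction consisting of the translates of $-(\ln\omega)/N'$, and let $\rho_N$ be its Gibbs state.

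We have $e_\Psi(\sigma)\le s+\eps$. Every translation invariant $\sigma'$ satisfies $s(\sigma')\le S(\sigma'_{\Lambda'})/N'\le e_\Psi(\sigma')$, so $p(\Psi)\le0$. Let $\Pi$ be the spectral projection of $H_\Psi$ for the values at most $N(s+2\eps)$. Then $\sigma(\Pi)\to1$, and $\|\rho_N^{-1}\Pi\|\le e^{N(s+3\eps)}$ for large $N$.

Take $n=\lfloor e^{N(s+6\eps)}\rfloor$ and $M=s+4\eps$. Since $\lambda_j(\rho_N)\le1/j$, inequality \eqref{key} gives $\|(\idty-Q_n)\rho_N\|\le2e^{-N(s+4\eps)}$. Therefore $\|(\idty-Q_n)\Pi\|\to0$, and
\[
 \sigma(\idty-Q_n)^{1/2}\le\sigma(\idty-\Pi)^{1/2}+\|(\idty-Q_n)\Pi\|\to0 .
\]
So the estimate exceeds $s+6\eps$ with vanishing probability.

For the other direction put $q_j=\langle e_j|\sigma_\Lambda|e_j\rangle$. Comparing $q$ with the distribution proportional to $1/j$, we get
\[
 Ns\le-\sum_jq_j\ln q_j\le\sum_jq_j\ln j+\ln(1+N\ln d).
\]
Thus the mean of the estimate is at least $s-o(1)$. The estimate is bounded, so together with the previous paragraph this gives convergence to $s$ in probability. \qed

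\emph{Proof of Theorem~\ref{th:main}(b).} Let $E_N$ be any consistent estimator, let $\Delta$ be open, and let $\sigma$ be ergodic with $s(\sigma)\in\Delta$. As in Bahadur's classical argument \cite{Bahadur}, monotonicity of the relative entropy gives
\[
 S(\sigma_\Lambda\|\rho_N)\ge-\sigma(E_N(\Delta))\ln K_N(\Delta)-\ln2 .
\]
Since $\sigma(E_N(\Delta))\to1$, the left side of \eqref{lower} is at least $-[e_\Phi(\sigma)-s(\sigma)+p(\Phi)]$. By fact 3, the energy and entropy densities of any translation invariant state are simultaneous limits of those of ergodic states. This proves \eqref{lower}.

For the upper bound put
\[
 u(x)=\inf\{e_\Phi(\sigma):s(\sigma)=x\},\qquad0\le x\le\ln d ,
\]
so that $I_\Phi(x)=u(x)-x+p(\Phi)$. Let $h_1\le h_2\le\cdots$ be the eigenvalues of $H_\Phi$, and put $x_n=(\ln n)/N$. Fact 3, applied to the uniform mixture of the lowest $n$ eigenvectors, gives
\begin{equation}\label{levels}
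 u(x_n)\le h_n/N+o(1)
\end{equation}
uniformly in $n$.

The function $u$ is convex by fact 1. The case $n=1$ of \eqref{levels} shows that $u(0)\le e_\Phi(\sigma)$ for all $\sigma$, so $u$ is nondecreasing. Hence $u(x)$ is the minimum of $e_\Phi$ on the compact set $\{s\ge x\}$, which is lower semicontinuous in $x$. Being convex as well, $u$ is continuous on $[0,\ln d]$. Fact 2 now reads
\begin{equation}\label{legendre}
 p(\beta\Phi)=\max_x\,[x-\beta u(x)],\qquad\beta>0,
\end{equation}
and \eqref{explicit} is its inverse Legendre transform.

We insert $\lambda_n(\rho_N)=e^{-h_n}/Z_N$ and \eqref{levels} into \eqref{key}. Since $u$ is uniformly continuous and $\eps,M$ are arbitrary, we obtain
\[
 \langle e_n|\rho_N|e_n\rangle\le e^{-N[u(x_n)+p(\Phi)-o(1)]}
 =\frac1n\,e^{-N[I_\Phi(x_n)-o(1)]}
\]
uniformly in $n$. Summing over $x_n\in\Delta$, and using $\sum1/n\le1+N\ln d$, proves \eqref{upper}. \qed

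\subsection{Exponential decay is not enough}

To prove Theorem~\ref{th:decay} we take $\Phi=\Phi_0+W$, where $\Phi_0$ is the one-site term $t(\idty-|0\rangle\langle0|)$ and $\|W\|_\kappa\le1$. There is $\mu>0$ such that $e_{\Phi_0}(\sigma)\ge t\mu$ whenever $s(\sigma)\ge\frac12\ln d$. Also $p(\Phi_0)\ge0$, and $W$ changes the energy density and the pressure by at most $1$ each. So $\inf_\Delta I_\Phi\ge t\mu-\ln d-2$, and we fix $t$ so that this is at least $M$.

The interaction $W$ has one term on each cube of side $L\ge2$, chosen by induction on $L$. Let $H^-$ be the Hamiltonian on $\Lambda$ formed from $\Phi_0$ and the terms on smaller cubes, and let $\rho^-$ be its Gibbs state. Put $T=E_N(\Delta)$ and $\theta=d^{-N}\tr T$, and consider the seminorm $[A]=\tr(TA\rho^-A^*)^{1/2}$.

The Haar average of $[A]^2$ over unitaries $A$ is $\theta$. Taking the real or the imaginary part of a suitable unitary, we find a hermitian $G$ with $\|G\|\le1$ and $[G]\ge\sqrt\theta/2$. For $0<\eta\le1$ the unitaries
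\[
 U_\pm=(\idty-\eta^2G^2)^{1/2}\pm i\eta G
\]
differ by $2i\eta G$. So one of them, say $U$, has $[U]\ge\eta\sqrt\theta/2$. We set $W(\Lambda)=UH^-U^*-H^-$. Then $\rho_N=U\rho^-U^*$, and
\[
 K_N(\Delta)\ge\eta^2\theta/4 .
\]

As long as the earlier terms have $\kappa$-norm at most $1$, we have $\|W(\Lambda)\|\le4\eta N(t+1)$. The translates of $W(\Lambda)$ then contribute at most $4\eta N^2e^{\kappa N}(t+1)$ to $\|W\|_\kappa$. With $\eta=ce^{-(\kappa+1)N}$ and $c$ small, these contributions add up to at most $1$. Finally $\theta\to1$, by consistency for the tracial state. \qed

\subsection{Only the entropy}

We denote the normalized trace by $\tau$. The proof of Theorem~\ref{th:only} needs three lemmas. The first is a standard high temperature expansion, of the kind used in \cite{NR}.

\begin{lemma}\label{le:cluster}
There is $\zeta>0$, depending only on $\nu$, with the following property. For $j=1,2$ let $A_j=\sum_XA_j(X)$, where $X$ runs over the connected subsets of $\Lambda$ with at most four sites, and $A_j(X)$ is any operator on $X$ of norm less than $\zeta$. Then $\tau(e^{A_1}e^{A_2})$ has a logarithm which is holomorphic in the $A_j(X)$, vanishes at $0$, and has modulus at most $N$.
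\end{lemma}

\begin{proof}
Expand both exponentials. Let $w(\mathcal S)$ be the sum of the terms in which exactly the sets $X\in\mathcal S$ occur. Then $|w(\mathcal S)|\le(e^{2\zeta}-1)^{|\mathcal S|}$, and $w$ factorizes over subfamilies with disjoint supports. This is a polymer model, whose polymers are the families connected by overlaps. The number of polymers with $k$ members that cover a given site grows at most exponentially in $k$. So for small $\zeta$, the sum of $|w(\mathcal S)|e^{|\bigcup\mathcal S|}$ over the polymers covering a given site is at most $1$. By the theorem of Koteck\'y and Preiss \cite{KP}, the cluster expansion of the logarithm then converges absolutely, and the clusters covering a given site contribute at most $1$.
\end{proof}

Let $\W\supset\V$ be the space of interactions on connected sets of at most three sites whose terms have vanishing partial traces over each of their sites. It is finite dimensional, with Euclidean norm $|W|^2=\lim\tau(H_W^2)/N$. For $\Phi$ in a sufficiently small ball $|\Phi|<r_0$ in $\V$, Lemma~\ref{le:cluster} has the following consequences.

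(i) By Vitali's theorem, $(\ln Z_N)/N$ converges with all derivatives to the analytic function $p$. Its Hessian $g_\Phi$ equals $|\cdot|^2$ at $0$, so we may assume $g_\Phi(\Psi,\Psi)\ge|\Psi|^2/2$. Then $D(\Theta|\Phi)\ge|\Theta-\Phi|^2/4$ on the ball.

(ii) Let $A$ be a hermitian sum of uniformly bounded terms as in the lemma. Its variance in $\rho_N$ is $\partial_z^2\ln\tau(e^{-H_\Phi}e^{zA})$ at $z=0$, which is $O(N)$ by Cauchy's estimate. If $\|A\|=o(N)$, Vitali's theorem shows that the variance is $o(N)$.

(iii) For $W\in\W$, Cauchy's estimate shows that the variances of $H_W$ in $\rho_N$ and in $\tau$ differ by at most a constant times $N|\Phi||W|^2$. We may therefore assume that the former is at least $N|W|^2/2$ for large $N$.

By (i), the entropy has derivative $\nabla s(\Phi)=-g_\Phi(\Phi,\cdot)$. It decreases strictly along rays, and $s(\Phi)\le\ln d-|\Phi|^2/4$. We fix $s_0$ with $0<\ln d-s_0<r_0^2/4$ and put
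\[
 \U=\{\Phi\in\V:\ |\Phi|<r_0,\ s(\Phi)\ge s_0\}.
\]
This set is compact. The map $\Phi\mapsto(s(\Phi),\Phi/|\Phi|)$ is a diffeomorphism from its interior, with $0$ removed, onto the product of an interval and a sphere.

For $\Phi,\Psi\in\V$ the commutator $i[H_\Phi,H_\Psi]$ equals $H_W$, for an element $W=\{\Phi,\Psi\}$ of $\W$, up to $O(L^{\nu-1})$ bounded local terms at the boundary. The next lemma says that a typical $\Phi$ conserves nothing in $\V$ but itself. Much stronger statements are known for particular models \cite{Shiraishi}.

\begin{lemma}\label{le:generic}
For almost every $\Phi\in\V$, the equation $\{\Phi,\Psi\}=0$ with $\Psi\in\V$ implies $\Psi\in\mathbb R\Phi$.
\end{lemma}

\begin{proof}
Write $\Phi=(a,b)$ and $\Psi=(a',b')$. Consider two conditions on $b$. The first is that the three-site terms of $\{\Phi,\Psi\}$, which are bilinear in $b$ and $b'$, vanish only for $b'\in\mathbb Rb$. The second is that $[b_1,a'\otimes\idty+\idty\otimes a']=0$ only for $a'=0$. Together they give the claim. Indeed, by the first we may subtract a multiple of $\Phi$ to make $b'=0$, and the second then applies to the two-site terms.

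For $b\ne0$, each condition says that a matrix depending linearly on $b$ has the largest possible rank. So each holds almost everywhere if it holds somewhere. Let $T_\alpha$ be an orthonormal basis of the traceless hermitian matrices.

For the second condition take $b_1=\sum c_\alpha T_\alpha\otimes T_\alpha$ with distinct $c_\alpha$. If the commutator vanishes, the antisymmetric matrix of $i[a',\cdot\,]$ commutes with $\operatorname{diag}(c_\alpha)$. It is therefore zero, and $a'=0$.

For the first take the Heisenberg interaction $b_j=\sum T_\alpha\otimes T_\alpha$, and write $b_j'=\sum(J_jT_\alpha)\otimes T_\alpha$ with linear maps $J_j$. Consider three sites joined by a step in direction $i$ followed by a step in direction $j$. The term on these sites vanishes if and only if
\[
 [X,J_jY]=[J_i^{\,t}X,Y]
\]
for all traceless hermitian $X,Y$. Multiplying by any $Z$ that commutes with $X$ and taking the trace gives $[Z,J_i^{\,t}X]=0$. Hence each $X=P-\idty/d$, with $P$ a projection of rank one, is an eigenvector of $J_i^{\,t}$. These $X$ form a connected spanning set, so $J_i^{\,t}$ is a scalar. The equation then shows that all $J_j$ are the same scalar.
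\end{proof}

The third lemma is an extensive strengthening of the Golden--Thompson inequality.

\begin{lemma}\label{le:gap}
Let $\Phi,\Psi\in\V$ with $|\Phi|<r_0$ and $\{\Phi,\Psi\}\ne0$, and put $\Phi_\pm=\Phi\pm\eps\Psi$. There is $\gamma>0$ such that, for all small $\eps$,
\[
 \liminf\frac1N\ln\tr\bigl(e^{-H_{\Phi_+}/2}e^{-H_{\Phi_-}/2}\bigr)
 \ge p(\Phi)+\gamma\eps^2 .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{le:cluster}, the expression under the limit is $(\ln Z_N)/N+\gamma_N\eps^2+O(\eps^3)$ uniformly in $N$. There is no linear term because it is even in $\eps$. We must bound $\gamma_N$ from below.

Let $|j\rangle$ be eigenvectors of $H_\Phi$ with eigenvalues $h_j$, and define the measure
\[
 \mu_N=\frac1N\sum_{j,k}\frac{e^{-h_j}}{Z_N}\,
       |\langle j|H_\Psi|k\rangle|^2\,\delta_{h_k-h_j}.
\]
We apply $2\tr AB=\tr A^2+\tr B^2-\tr(A-B)^2$ to the two exponentials. Duhamel's formula then gives $\gamma_N=\int G\,d\mu_N$, where
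\begin{align*}
 G(y)&=\frac{1-e^{-y}}{2y}-\frac{2(1-e^{-y/2})^2}{y^2}\\
     &=\frac{1-e^{-y}}{2y}\Bigl(1-\frac{\tanh(y/4)}{y/4}\Bigr).
\end{align*}
The function $G(y)/y^2$ extends to a continuous, strictly positive function on $\mathbb R$.

The operators $i[H_\Phi,H_\Psi]$ and $[H_\Phi,[H_\Phi,H_\Psi]]$ have mean zero in $\rho_N$. Their variances are $N\int y^2d\mu_N$ and $N\int y^4d\mu_N$. By (ii) and (iii) there are constants $v,C>0$ such that $\int y^2d\mu_N\ge v$ and $\int y^4d\mu_N\le C$ for large $N$. Hence the interval $y^2\le2C/v$ contributes at least $v/2$ to $\int y^2d\mu_N$. This gives $\liminf\gamma_N>0$.
\end{proof}

\emph{Proof of Theorem~\ref{th:only}.} Suppose that $f$ has an efficient estimator. By Rademacher's theorem, almost every interior point $\Phi$ of $\U$ is a point of differentiability of $f$ at which Lemma~\ref{le:generic} applies. We claim that at such a point $\nabla f$ is a multiple of $\nabla s$.

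Assume otherwise, and write $g=g_\Phi$. Then $\nabla f(\Phi)$ is a positive multiple of $g(\Psi,\cdot)$, for some $\Psi\notin\mathbb R\Phi$ with $g(\Psi,\Psi)=1$. Thus $\{\Phi,\Psi\}\ne0$. Let $\rho_N^\pm$ and $K_N^\pm$ belong to $\Phi_\pm=\Phi\pm\eps\Psi$. Since $\frac12[p(\Phi_+)+p(\Phi_-)]=p(\Phi)+\eps^2/2+o(\eps^2)$, Lemma~\ref{le:gap} gives
\begin{equation}\label{aff1}
 \liminf\frac1N\ln\tr\sqrt{\rho_N^+}\sqrt{\rho_N^-}
 \ge\bigl(\gamma-\tfrac12\bigr)\eps^2-o(\eps^2).
\end{equation}

Partition $\mathbb R$ into finitely many intervals $\Delta_j$ whose closures meet $f(\U)$ in sets of diameter at most $\eps^2$. Inserting $\idty=\sum_jE_N(\Delta_j)$ and using the Cauchy--Schwarz inequality, as in \cite{FC}, we get
\begin{equation}\label{aff2}
 \tr\sqrt{\rho_N^+}\sqrt{\rho_N^-}\le\sum_j\sqrt{K_N^+(\Delta_j)K_N^-(\Delta_j)} .
\end{equation}
By \eqref{eff}, the right side decays at a rate which is at least half the infimum of
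\begin{equation}\label{sumD}
 D(\Theta_+|\Phi_+)+D(\Theta_-|\Phi_-)
\end{equation}
over $\Theta_\pm\in\U$ with $|f(\Theta_+)-f(\Theta_-)|\le\eps^2$.

If \eqref{sumD} is at most $\eps^2$, then $\Theta_\pm-\Phi=O(\eps)$ by (i). Put $y_\pm=g(\Psi,\Theta_\pm-\Phi)$. Differentiability of $f$ at $\Phi$ gives $y_+-y_-=o(\eps)$. By \eqref{bregman} and the Cauchy--Schwarz inequality for $g$, the sum \eqref{sumD} is then at least
\[
 \tfrac12(y_+-\eps)^2+\tfrac12(y_-+\eps)^2-o(\eps^2)\ge\eps^2-o(\eps^2).
\]
So \eqref{aff2} decays at a rate of at least $\eps^2/2-o(\eps^2)$. For small $\eps$ this contradicts \eqref{aff1}, and the claim follows.

In the coordinates $(s,\Phi/|\Phi|)$, the function $f$ is locally Lipschitz and its derivative along the sphere vanishes almost everywhere. The sphere is connected, so $f$ depends only on $s$. By continuity this holds on all of $\U$.

Conversely, let $f=F\circ s$, where $F$ is necessarily continuous on $[s_0,\ln d]$. We measure \eqref{est} and report $F(\max\{x,s_0\})$ for the outcome $x$. Let $0\ne\Phi\in\U$, and let $\beta>0$ with $\beta\Phi\in\U$. Since $p$ is differentiable, the maximizer in \eqref{legendre} satisfies $u(x)=-\partial_\beta p(\beta\Phi)$, and hence $x=s(\beta\Phi)$. This gives
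\[
 I_\Phi(s(\beta\Phi))=D(\beta\Phi|\Phi),
\]
and by continuity the same holds at $\beta=0$. For $\Phi=0$ we have $I_0(s(\Theta))=\ln d-s(\Theta)=D(\Theta|0)$. So for every $x\in[s_0,\ln d]$ there is $\Theta\in\U$ with $s(\Theta)=x$ and $I_\Phi(x)=D(\Theta|\Phi)$. For $x<s_0$ we have $I_\Phi(x)\ge I_\Phi(s_0)$, because $I_\Phi$ is convex and nonnegative and vanishes at $s(\Phi)\ge s_0$. Now \eqref{eff} follows from \eqref{upper}. \qed

It remains to check the remark on R\'enyi entropies. Their densities are $s_\alpha(\Phi)=[p(\alpha\Phi)-\alpha p(\Phi)]/(1-\alpha)$, which are analytic on $\U$ when $s_0$ is close to $\ln d$. If $p_3$ is the cubic Taylor term of $p$, then
\[
 s_\alpha-\alpha s=(1-\alpha)\ln d+\alpha(1-\alpha)p_3(\Phi)+O(|\Phi|^4).
\]
For the Heisenberg interaction, $p_3=-\nu\,\tau(b_1^3)/6\ne0$. Since $p_3$ is odd, $s_\alpha$ is not constant on the small level sets of $s$.

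\section{Discussion}

For independent systems the Young frame gives the whole spectrum at the optimal rate. Theorems~\ref{th:main} and~\ref{th:only} separate two reasons for this. The entropy can be estimated optimally because the possible states span few dimensions, and this persists under admissible interactions. In the proof of Theorem~\ref{th:only}, any further quantity requires a conserved observable other than the energy, and a typical nearest neighbour interaction has none of the required form. It would be interesting to determine the efficient quantities for integrable families, which have many such observables.

Our measurement can be made jointly with that of \cite{KW}. If $P_Y$ are the Young frame projections, replace each $W_{m,j}$ by $\sum_YP_YW_{m,j}$. This multiplies the constants $c_m$ by a polynomial in $N$, and each basis vector can then be chosen in the range of one $P_Y$. The same applies to any projection valued measurement with subexponentially many outcomes.

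Several questions remain. The basis is obtained by compactness, and we have no efficient circuit for it. We do not know whether Theorem~\ref{th:main}(b) holds for restrictions of infinite volume equilibrium states when $\nu\ge2$. Finally, Theorem~\ref{th:only} is proved only for weak interactions. An extension to low temperatures would need, above all, a substitute for Lemma~\ref{le:cluster}.

\end{document}
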